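# Smoothing beyond convexity: dimension-free acceleration with star-consistent smoothing functions needs randomness or smoothed function values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated smoothing methods minimize a nonsmooth convex function at the rate $1/k$, up to logarithms, when the smoothing function is convex. We replace this convexity by *star-consistency*, an approximate gradient inequality directed at one minimizer, and determine the worst-case dimension-free rates up to logarithms. Our main result concerns deterministic methods that use $k$ gradients of the smoothing function, at arbitrary points and smoothing parameters, together with exact objective values. Each such method has error $\Omega(1/(\sqrt k\ln^4k))$ on some convex problem in dimension $4k$. In contrast, for Lipschitz losses with known constants, a random extrapolation coefficient gives the optimal expected error $O(1/k)$, and values of the smoothing function give $O(\ln k/k)$ deterministically. The same construction shows that, for smooth star-convex functions in high dimension, gradient descent is optimal up to logarithms among deterministic methods that see only gradients. Finally, in high dimension even randomized methods cannot beat $1/\sqrt k$ if star-consistency is replaced by the usual gradient consistency, or if the smoothed gradient is replaced by a cocoercive field of approximate subgradients.

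## 1 Introduction

Consider the composite problem
$$\min_{x\in\mathcal X}\ f(x):=c(x)+g(x),\tag{1}$$
where $\mathcal X\subseteq\mathbb R^n$ is closed and convex, $c:\mathbb R^n\to\mathbb R$ is Lipschitz, and $g$ is proper, lower semicontinuous and convex. We assume that the optimal value $f^*$ is finite and attained, and that we can compute
$$\operatorname{prox}_{\vartheta g}(y):=\arg\min_{x\in\mathcal X}\{\vartheta g(x)+\tfrac12\|x-y\|^2\}.$$

For convex $c$, subgradient methods have the rate $1/\sqrt k$. Nesterov [14] obtained $1/k$ by applying an accelerated method to a smooth approximation $\tilde c(\cdot,\mu)$ of $c$; see also [1, 16]. Bian and Wu [3] treated abstract smoothing functions in the sense of [2]. Their smoothing accelerated proximal gradient (SAPG) algorithm has convergent iterates and the rate $o(\ln^\sigma k/k)$ for $\sigma\in(\frac12,1]$. These results, and later ones such as [15, 18], require $\tilde c(\cdot,\mu)$ to be convex.

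The general theory of smoothing functions [5] does not impose convexity, and composing smoothing functions easily destroys it. This already happens in the second experiment of [3]. The censored regression loss used there is described as convex, but neither it nor its smoothing function is convex in general (Example 2.2). It is therefore natural to ask which properties of a smoothing function produce acceleration.

The analysis in [3] uses convexity in two ways: to compare the extrapolated point with a minimizer, and to compare it with the previous iterate. We retain only the first inequality and call it star-consistency. The best rate then depends on the kind of method. The table gives the order of the worst-case error after $k$ queries, for convex $c$ and unrestricted dimension.

| Smoothing function | Deterministic, gradients of $\tilde c$ | Randomized, gradients of $\tilde c$ | Deterministic, gradients and values of $\tilde c$ |
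|---|---|---|---|
| convex | $1/k$ | $1/k$ | $1/k$ |
| star-consistent | between $1/(\sqrt k\ln^4k)$ and $1/\sqrt k$ | $1/k$ | between $1/k$ and $\ln k/k$ |
| only gradient consistent | at least $1/\sqrt k$ | at least $1/\sqrt k$ | at least $1/\sqrt k$ |

Our main contribution is the first lower bound in the middle row, Theorem 4.1. In terms of queries, it is a nearly quadratic separation between deterministic and randomized methods for minimizing a convex function.

The construction also answers a question about smooth optimization. For smooth star-convex functions, accelerated rates have been obtained by subspace or line searches [9, 11] and by randomization [17]. Hermant et al. [10] analyze deterministic momentum under an additional curvature condition. Corollary 4.1 shows that a deterministic method using gradients alone cannot be accelerated on this class by more than logarithmic factors. The lower bound of [11] allows function values and has the accelerated order.

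The closest separations that we know concern stationary points. Chewi, Bubeck and Salim [6] showed that both randomness and function values help in dimension one. Jordan et al. [12] proved related results for Goldstein stationarity. The idea of concealing changes of value between gradient queries appears in these works. Here the hard function must also satisfy a global inequality directed at a nearby minimizer, which we achieve with a binary tree of coordinates having different lengths and lifetimes. We also use the standard resisting rotations and chain arguments of [4, 13]. Our upper bounds are short adaptations of continuized acceleration [8, 17] and of the bisection in [11].

Section 2 contains definitions and examples. Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $e_v$ for a coordinate vector, and $\partial_\xi$ for differentiation in the direction $\xi$. Also, $s_+=\max\{s,0\}$ and $\max y=\max_vy_v$. The $\epsilon$-subdifferential of $c$ is $\partial^\epsilon c$. Gradients of $\tilde c$ are taken in $x$. The letter $C$ denotes positive absolute constants that may change between occurrences.

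## 2 Preliminary results and examples

**Definition 2.1.** A function $\tilde c:\mathbb R^n\times[0,\infty)\to\mathbb R$ with $\tilde c(\cdot,0)=c$ is a *$(\kappa,L)$-smoothing function* of $c$ if

(i) $\tilde c(\cdot,\mu)$ has an $L/\mu$-Lipschitz gradient on $\mathbb R^n$ for every $\mu>0$;

(ii) $\tilde c(x,\cdot)$ is $\kappa$-Lipschitz for every $x$.

It is *$\gamma$-star-consistent at $x^*$*, where $0<\gamma\le1$, if
$$\langle\nabla\tilde c(x,\mu),x-x^*\rangle\ge\gamma\,(c(x)-c(x^*))-2\kappa\mu\qquad\text{for all }x\in\mathbb R^n,\ \mu>0.\tag{2}$$
We omit $\gamma$ when it equals one. For convex $c$, we call $\tilde c$ *gradient consistent* if every limit of $\nabla\tilde c(z,\mu)$ as $z\to x$ and $\mu\downarrow0$ belongs to $\partial c(x)$.

If $\tilde c(\cdot,\mu)$ is convex, then $\nabla\tilde c(x,\mu)\in\partial^{2\kappa\mu}c(x)$. Convex smoothing functions are therefore gradient consistent and star-consistent. For example, the Moreau envelope of an $M$-Lipschitz convex function is a convex $(M^2/2,1)$-smoothing function.

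We need two elementary functions. Let $\psi(s)=(s+1)^2/4$ for $|s|\le1$, and $\psi(s)=s_+$ otherwise. It is convex, $\psi'$ is Lipschitz, and
$$0\le\psi'\le1,\qquad 0\le\psi(s)-s_+\le\tfrac14,\qquad0\le\psi(s)-s\psi'(s)\le\tfrac14.\tag{3}$$
Let $S(y)=\max_p\{\langle p,y\rangle+\frac12(1-\|p\|^2)\}$, where $p$ ranges over the probability simplex. This function is convex, its gradient is the projection onto the simplex, and
$$0\le S(y)-\max y\le\tfrac12,\qquad0\le S(y)-\langle\nabla S(y),y\rangle\le\tfrac12.\tag{4}$$
A coordinate with $y_v\le\max y-1$ has $\partial_vS(y)=0$. Deleting it changes neither $S(y)$ nor the other partial derivatives.

**Example 2.1.** Suppose that $Ax^*=b$ and that a $(\kappa,L)$-smoothing function has the form $\tilde c(x,\mu)=\mu h((Ax-b)/\mu)$ with $h$ differentiable. Then $c(x^*)=0$ and
$$\langle\nabla\tilde c,x-x^*\rangle=\tilde c-\mu\,\partial\tilde c/\partial\mu\ge c(x)-2\kappa\mu .$$
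Thus $\tilde c$ is star-consistent at $x^*$, whether or not $h$ is convex.

**Example 2.2.** The censored loss $c(x)=\sum_{i=1}^m|\langle a_i,x\rangle_+-b_i|$ need not be convex, since $|s_+-1|$ takes the values $1,1,0$ at $s=-1,0,1$. The smoothing function used in [3] is
$$\tilde c(x,\mu)=\mu\sum_i\varrho\big(\psi(\langle a_i,x\rangle/\mu)-b_i/\mu\big),$$
where $\varrho(s)=(s^2+1)/2$ for $|s|\le1$ and $\varrho(s)=|s|$ otherwise. Differentiation shows that it is a $(2m,2\|A\|^2)$-smoothing function, where $A$ has rows $a_i$.

Assume noiseless data $b_i=\langle a_i,x^*\rangle_+$, and assume that
$$\sum_{i:\langle a_i,x\rangle\ge0}|\langle a_i,h\rangle|\ge\gamma_0\|Ah\|_1\qquad\text{for all }x,h.$$
Such a $\gamma_0\in(0,1]$ exists whenever every closed half-space through the origin contains $n$ independent rows.

Put $z=\langle a_i,x\rangle$ and $z^*=\langle a_i,x^*\rangle$. The $i$th term of $\langle\nabla\tilde c,x-x^*\rangle$ is $\varrho'\psi'\cdot(z-z^*)$. It vanishes if $z\le-\mu$, and it is at least $-2\mu$ if $|z-z^*|\le2\mu$. In the remaining case there are two possibilities. If $z^*>0$, then $\varrho'=\operatorname{sign}(z-z^*)$. If $z^*\le0$, then $z>z^*$ and $\varrho'=\min\{1,\psi(z/\mu)\}$. In both, the term is nonnegative, and it is at least $|z-z^*|/8$ when $z\ge0$. Since $c(x)\le\|A(x-x^*)\|_1$, inequality (2) holds with $\gamma=\gamma_0/8$.

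We now specify the methods. A method knows $\kappa$, $L$ and a bound $R\ge\|x^0-x^*\|$. It makes $k$ adaptive queries $(x,\mu)\in\mathbb R^n\times(0,\infty)$ and returns a point. No span condition is imposed. The *gradient oracle* returns $\nabla\tilde c(x,\mu)$ and the exact value $c(x)$. The *full oracle* also returns $\tilde c(x,\mu)$.

**Remark 2.1.** Replacing $\tilde c(x,\mu)$ by $a\tilde c(x,b\mu)$ changes $(\kappa,L)$ to $(ab\kappa,aL/b)$ and multiplies errors by $a$. This operation and dilations of $x$ preserve the ratio of the error to $\sqrt{\kappa L}R$. It suffices to prove each lower bound for one triple $(\kappa,L,R)$, which may depend on $k$ but not on the method.

## 3 An accelerated algorithm and its convergence analysis

In this section $c$ need not be convex. We assume the following.

**(A)** The $(\kappa,L)$-smoothing function $\tilde c$ is $\gamma$-star-consistent at a solution $x^*$ of (1), and $\|x^0-x^*\|\le R$. The function $c$ is $\sqrt{\kappa L}$-Lipschitz. Either $\gamma=1$ or $g=0$.

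### 3.1 The algorithm

For $\mu>0$, put $\vartheta=\mu/L$, $\Lambda=2L/\mu$ and
$$\tilde f(x)=\tilde c(x,\mu)+g_\vartheta(x),\qquad g_\vartheta(x)=\min_{u\in\mathcal X}\Big\{g(u)+\frac{\|u-x\|^2}{2\vartheta}\Big\}.$$
The gradient of $\tilde f$ is $\Lambda$-Lipschitz and costs one query and one proximal step.

**Algorithm 1.**

**Input:** $k\ge1$, $z^0=x^0$, and $\mu=\frac Rk\sqrt{L/(\gamma\kappa)}$. For $j=0,\dots,k-1$, perform the following steps.

**Step 1:** Let $\phi(\tau)=\tilde f(x^j+\tau(z^j-x^j))$ and $p_j=\gamma j/2$. Set $\tau_0=0$. For $j\ge1$, use one of these rules throughout.

- *Random rule.* Draw $\tau_j$ from the density $p_j(1-\tau)^{p_j-1}$ on $[0,1]$.
- *Bisection rule.* If $\phi(1)\le\phi(0)$, take $\tau_j=1$. Otherwise bisect $[0,1]$ a total of $\lceil\log_2(288k^4/\gamma)\rceil$ times, keeping an interval $[l,r]$ with $\phi(l)\le\phi(0)<\phi(r)$. Take $\tau_j=l$.

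**Step 2:** With $a_j=\gamma(j+1)/(2\Lambda)$, set
$$y^j=x^j+\tau_j(z^j-x^j),\qquad x^{j+1}=y^j-\Lambda^{-1}\nabla\tilde f(y^j),\qquad z^{j+1}=z^j-a_j\nabla\tilde f(y^j).$$

**Output:** $\hat x=\operatorname{prox}_{\vartheta g}(x^k)$.

### 3.2 Some basic estimates

Define
$$W(x)=\tilde f(x)-f^*-\frac{4\kappa\mu}\gamma,\qquad A_j=\frac{\gamma^2j(j+1)}{4\Lambda},\qquad\mathcal E_j=A_jW(x^j)+\tfrac12\|z^j-x^*\|^2.$$

**Lemma 3.1.** For every $x$ and every $\mu>0$,
$$0\le f(\operatorname{prox}_{\vartheta g}(x))-f^*\le W(x)+6\kappa\mu/\gamma,\qquad\langle\nabla\tilde f(x),x-x^*\rangle\ge\gamma W(x)+\kappa\mu.\tag{5}$$
Moreover,
$$\mathcal E_{j+1}-\mathcal E_j\le a_j\big[p_j(\phi(\tau_j)-\phi(0))-(1-\tau_j)\phi'(\tau_j)-\kappa\mu\big].\tag{6}$$

*Proof.* For $u=\operatorname{prox}_{\vartheta g}(x)$, Young's inequality gives
$$f(u)\le c(x)+\sqrt{\kappa L}\|u-x\|+g(u)\le c(x)+g_\vartheta(x)+\kappa\mu/2\le\tilde f(x)+3\kappa\mu/2 .$$
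This proves the first part of (5). By convexity and the last condition in (A),
$$\langle\nabla g_\vartheta(x),x-x^*\rangle\ge g_\vartheta(x)-g(x^*)\ge\gamma(g_\vartheta(x)-g(x^*)).$$
Adding (2) and using $c\ge\tilde c-\kappa\mu$ proves the second part.

Write $G=\nabla\tilde f(y^j)$. The descent lemma gives $W(x^{j+1})\le W(y^j)-\|G\|^2/(2\Lambda)$. Since $A_{j+1}\ge\Lambda a_j^2$,
$$\mathcal E_{j+1}\le A_{j+1}W(y^j)+\tfrac12\|z^j-x^*\|^2-a_j\langle G,z^j-y^j\rangle-a_j\langle G,y^j-x^*\rangle .$$
Now use (5), $A_{j+1}=A_j+\gamma a_j$, $A_j=a_jp_j$, and $\langle G,z^j-y^j\rangle=(1-\tau_j)\phi'(\tau_j)$. ∎

### 3.3 Convergence rate for the objective values

**Theorem 3.1.** Assume (A). With the random rule, Algorithm 1 uses $k$ gradient queries and satisfies
$$\mathbb Ef(\hat x)-f^*\le\frac{10\sqrt{\kappa L}\,R}{\gamma^{3/2}k}.$$
With the bisection rule, it satisfies the same bound deterministically and uses $O(k\ln(2k/\gamma))$ queries to the full oracle.

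*Proof.* For $j=0$, the function $\phi$ is constant, so (6) gives $\mathcal E_1\le\mathcal E_0\le R^2/2$. For $j\ge1$, the random rule satisfies, conditionally on the past,
$$p_j\,\mathbb E[\phi(\tau_j)-\phi(0)]=p_j\int_0^1(1-\tau)^{p_j}\phi'(\tau)\,d\tau=\mathbb E[(1-\tau_j)\phi'(\tau_j)].$$
Hence $\mathbb E\mathcal E_k\le R^2/2$.

For the bisection rule we use induction. Suppose that $\mathcal E_i\le R^2/2$ for $i\le j$. Since $W\ge-6\kappa\mu/\gamma$ and $6A_k\kappa\mu/\gamma\le3R^2/2$, we have $\|z^i-x^*\|\le2R$ for $i\le j$. For $i<j$ it follows that $\|z^{i+1}-z^i\|\le4R$ and $\|x^{i+1}-y^i\|\le8R/\gamma$. Thus $\|x^j-z^j\|\le12kR/\gamma$, and $\phi'$ is Lipschitz with constant $288k^4\kappa\mu/\gamma$.

If bisection takes place, its last interval contains a point where $\phi'>0$, so $\phi'(\tau_j)\ge-\kappa\mu$. Otherwise $\tau_j=1$. In both cases $\phi(\tau_j)\le\phi(0)$, and (6) gives $\mathcal E_{j+1}\le\mathcal E_j$.

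For either rule, (5) bounds the (expected) error by $R^2/(2A_k)+6\kappa\mu/\gamma$. Substituting $\mu$ finishes the proof. ∎

In particular, Algorithm 1 reaches the global minimum value in Example 2.2 at the rate $O(1/k)$, when $g=0$ and $x^*\in\mathcal X$.

**Remark 3.1.** For $\gamma=1$, a gradient step $x^+=x-\nabla\tilde f(x)/\Lambda$ does not increase $W$. By (5) and the descent lemma, it satisfies $\|x^+-x^*\|^2\le\|x-x^*\|^2-2W(x^+)/\Lambda$. Take $k$ such steps with $\mu=R\sqrt{L/(\kappa k)}$, followed by a proximal step. The error is at most $7\sqrt{\kappa L}R/\sqrt k$. This method is deterministic and uses only gradients.

## 4 Lower bounds

Throughout this section, $\mathcal X=\mathbb R^n$, $g=0$ and $x^0=0$.

### 4.1 A resisting function

We first explain the idea. Gradient queries cannot distinguish a ramp from a staircase that has the slope of the ramp at the queried points and is almost flat elsewhere. To withstand $q$ queries with bounded curvature and small total height, the staircase needs a coordinate of length about $\sqrt q$. If each of $k$ coordinates had to withstand all $k$ queries, the minimizer would be at distance about $k$, which is too far. We therefore give most coordinates short lifetimes. When a group of coordinates expires, a longer one takes over. The squared lengths then sum to $O(k\ln k)$.

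Fix an integer $H\ge2$ and let $d=2^H$. For $1\le v\le d$, let $q_v$ be the largest power of two dividing $v$. Then
$$\sum_{v=1}^dq_v=(H/2+1)d.\tag{7}$$
The numbers $1,\dots,d-1$ form a binary tree with root $o=d/2$. Odd numbers are leaves, and an even node $v$ has children $v^\pm=v\pm q_v/2$. The subtree at $v$ is $T_v=\{t:|t-v|<q_v\}$. We also put $d^-=o$.

Fix four bounded $C^\infty$ functions on $\mathbb R$ with these properties.

- $0\le\chi\le1$, with $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$.
- $\zeta$ is nonincreasing, with $\zeta=1$ on $(-\infty,-4]$ and $\zeta=0$ on $[-3,\infty)$.
- $B\le0$ and $0\le B'\le1$, with $B'=1$ on $[-4,4]$ and $B'=0$ outside $[-5,5]$.
- $\beta$ is supported in $[-1,1]$, with $|\beta|,|\beta'|\le1$, $\beta(0)=0$ and $\beta'(0)=1$.

For $y\in\mathbb R^d$ and each tree node, define
$$\Gamma_o=1,\qquad\Gamma_{v^-}=\Gamma_v,\qquad\Gamma_{v^+}=\Gamma_v\,\zeta(y_v),\qquad\Psi_v=\Gamma_vB(y_v).$$
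The function $\Gamma_v$ involves only coordinates $w$ with $w<\min T_v$ and $q_w>q_v$. Since $B\le0$ and $\zeta'\le0$, the function $\Psi_v$ is nondecreasing in every coordinate.

Now let $y^1,\dots,y^{d-1}\in\mathbb R^d$ be any points with
$$y^t_v=0\qquad\text{for }v\ge t.\tag{8}$$
Put $\lambda=\lambda_0/H^2$, $h_v=\lambda/q_v$ and $\eta_v=\lambda^2/q_v$. The absolute constant $\lambda_0\in(0,\frac12]$ is chosen below.

For each tree node let $E_v=\{\Psi_v(y^t):t\in T_v\}$. Convolve the indicator of the $h_v$-neighborhood of $E_v$ with a fixed mollifier rescaled to $[-h_v,h_v]$. Let $\theta_v$ be the primitive of the result with $\theta_v(0)=0$. As $|E_v|\le2q_v$,
$$\theta_v'=1\text{ on }E_v,\qquad0\le\theta_v'\le1,\qquad|\theta_v|\le4\lambda,\qquad|\theta_v''|\le C/h_v,\qquad|\theta_v'''|\le C/h_v^2.\tag{9}$$
Working upward from the leaves, define
$$\begin{aligned}
r_v&=\Gamma_v\,(1-\zeta(y_v))\,\theta_v'(\Psi_v)+r_{v^+},\\
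M_v&=\eta_v\,\beta(y_v/\eta_v)\,r_{v^-},\\
\Phi_v&=\theta_v(\Psi_v)-M_v+\chi(y_v)\Phi_{v^-}+\Phi_{v^+}.
\end{aligned}\tag{10}$$
At a leaf, $r_{v^\pm}$ and $\Phi_{v^\pm}$ mean zero. The second formula also defines $M_d$. Finally, set
$$N(y)=S(y_1,\dots,y_{d-1},\,y_d+2-M_d),\qquad F=N+\tfrac12\Phi_o.\tag{11}$$
Here $r_v$ measures the slope supplied by the subtree $T_v$. The term $M_v$ conceals coordinate $v$ while its left subtree supplies that slope.

Induction shows that $0\le r_v\le\Gamma_v$, and that $\Phi_v=0$ wherever $\Gamma_v=0$. In particular,
$$\Phi_{v^+}=r_{v^+}=0\ \text{ on }\{y_v>-3\},\qquad M_v=\chi(y_v)\Phi_{v^-}=0\ \text{ on }\{|y_v|>2\}.\tag{12}$$
Thus at most one child contributes to $\Phi_v$ near any point.

**Lemma 4.1.** For $1\le t<d$, the vector $\nabla F(y^t)$ is determined by $y^1,\dots,y^t$, and its coordinates with index greater than $t$ vanish.

*Proof.* We first show by induction that
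$$r_v(y^t)=\Gamma_v(y^t)\qquad\text{for }t\in T_v.\tag{13}$$
At $y^t$ we have $\theta_v'(\Psi_v)=1$, so it suffices to check that $r_{v^+}=\Gamma_v\zeta(y_v)$. If $t\le v$, both sides vanish by (8) and (12). If $t>v$, this is the induction hypothesis for $v^+$.

Next we prove the assertion of the lemma for $\nabla\Phi_v(y^t)$ with $t\in T_v$, again by induction. The gradient of $\theta_v(\Psi_v)$ at $y^t$ is $\nabla\Psi_v(y^t)$, which does not depend on the other points.

Suppose $t<v$. Then $y_v^t=0$ and $t\in T_{v^-}$. By (13), $\nabla M_v=\Gamma_ve_v$ at $y^t$. Near $y^t$ we have $\chi(y_v)=1$ and $\Phi_{v^+}=0$. Therefore
$$\nabla\Phi_v=\nabla\Psi_v-\Gamma_ve_v+\nabla\Phi_{v^-}=B(0)\nabla\Gamma_v+\nabla\Phi_{v^-}\qquad\text{at }y^t.$$
The assertion follows from the induction hypothesis, because $\Gamma_v$ involves only coordinates below $\min T_v$.

Suppose $t\ge v$. The functions $\Psi_v$, $M_v$ and $\chi(y_v)\Phi_{v^-}$ are determined everywhere by $y^1,\dots,y^{v-1}$, and they involve only coordinates up to $v$. The term $\Phi_{v^+}$ vanishes near $y^t$ if $t=v$. It is covered by the induction hypothesis if $t>v$.

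It remains to treat $N$. By (13), $r_o(y^t)=1$. The last argument of $S$ in (11) therefore has value $2$ and gradient zero at $y^t$. The remaining partial derivatives of $N$ are those of $S$ at $(y^t_1,\dots,y^t_{d-1},2)$. They vanish whenever $y_v^t=0$. ∎

### 4.2 Some basic estimates

**Lemma 4.2.** With constants independent of $\lambda_0$ and of the points $y^t$,
$$|\Phi_v|\le CH\lambda,\qquad\eta_v\|\nabla r_{v^-}\|_1\le CH\lambda,\qquad\|\nabla M_v\|_1\le C,\qquad\|\nabla\Phi_v\|_1\le CH^2.\tag{14}$$
If $|\xi_w|\le q_w^{-1/2}$ for all $w$, then
$$|\partial_\xi^2M_v|\le C\lambda^{-2},\qquad|\partial_\xi^2\Phi_v|\le CH\lambda^{-2}.\tag{15}$$
The estimates for $M_v$ and $r_{v^-}$ include $v=d$.

*Proof.* Let $P$ be either $\Psi_v$ or $\Gamma_v(1-\zeta(y_v))$. It is a product of at most $H$ fixed functions of coordinates $w$ with $q_w\ge q_v$. All factors except possibly $B$ lie in $[0,1]$. Hence
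$$\|\nabla P\|_1\le CH,\qquad|\partial_\xi P|\le CHq_v^{-1/2},\qquad|\partial_\xi^2P|\le CH^2/q_v.$$
Apply the product rule and (9) to the first term of $r_v$, and sum over $v,v^+,(v^+)^+,\dots$. The numbers $q_v$ halve along this sequence, so
$$\|\nabla r_v\|_1\le\frac{CHq_v}\lambda,\qquad|\partial_\xi r_v|\le\frac{CH\sqrt{q_v}}\lambda,\qquad|\partial_\xi^2r_v|\le\frac{CH^2q_v}{\lambda^2}.$$
This gives the second and third estimates in (14). It also gives
$$|\partial_\xi^2M_v|\le\frac C{\eta_vq_v}+\frac{2|\partial_\xi r_{v^-}|}{\sqrt{q_v}}+\eta_v|\partial_\xi^2r_{v^-}|\le C(\lambda^{-2}+H\lambda^{-1}+H^2)\le C\lambda^{-2}.$$

For $\theta_v(\Psi_v)$, the absolute value is at most $4\lambda$ and the $\ell_1$-norm of the gradient is at most $CH$. The second derivative along $\xi$ is at most $CH^2/\lambda\le C\lambda^{-2}$ in absolute value.

By (12), each use of the recursion for $\Phi_v$ involves only one child, with a coefficient in $[0,1]$. Passing to a parent therefore increases the bound on the value by at most $5\lambda$, and the bound on the gradient by at most $CH$. It increases the bound on the second derivative by at most $C\lambda^{-2}+CH^2$. There are $H$ levels. ∎

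**Proposition 4.1.** For a sufficiently small absolute $\lambda_0$, there is $K=CH^2\ge1$ such that the following hold for every choice of points satisfying (8).

(i) $|F(y)-\max y|\le4$, and $F(y)\ge1$ when $y_d=0$.

(ii) $\partial_{\mathbf 1}F(y)\ge\frac14$ for all $y$.

(iii) $|F(y)-\langle\nabla F(y),y\rangle|\le K$ for all $y$.

(iv) Let $U$ have rows $u_v/\sqrt{q_v}$, where $u_1,\dots,u_d$ are orthonormal. The gradient of $x\mapsto F(Ux)$ is bounded by $CH^2$ and is $CH^5$-Lipschitz.

*Proof.* By (14), there is a number $\nu=CH\lambda$ that bounds $\eta_d\|\nabla r_o\|_1$ and, at every tree node, bounds
$$\eta_v\|\nabla r_{v^-}\|_1+|\chi'(y_v)\Phi_{v^-}|.$$
Fix $\lambda_0$ so that $H\nu\le\frac18$ and $|\Phi_o|\le1$.

(i) This follows from (4) and (11).

(ii) Fix $y$. Let $I=1$ if $\max_{v<d}y_v>4$, and let $I=0$ otherwise. We claim that every tree node satisfies
$$\partial_{\mathbf 1}\Phi_v\ge r_v-I-\nu\log_2(2q_v).\tag{16}$$
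We use induction, with zero terms for absent children.

If $y_v>4$, then $\Phi_v=\theta_v(\Psi_v)$ near $y$. This function is nondecreasing in every coordinate. Since $I=1\ge r_v$, inequality (16) holds.

If $y_v\le4$, then $B'(y_v)\ge1-\zeta(y_v)$. Monotonicity of $\Psi_v$ gives
$$\partial_{\mathbf 1}[\theta_v(\Psi_v)]\ge\theta_v'(\Psi_v)\Gamma_vB'(y_v)\ge r_v-r_{v^+}.$$
When $y_v<-2$, only the right child contributes, and its induction hypothesis proves (16). When $-2\le y_v\le4$, only the left child contributes, and we obtain
$$\partial_{\mathbf 1}\Phi_v\ge r_v+\big[\chi(y_v)-\beta'(y_v/\eta_v)\big]r_{v^-}-\nu-I-\nu\log_2q_v .$$
The bracket is nonnegative because $\eta_v\le1$. This proves (16).

Let $p$ be the gradient of $S$ at the argument in (11). Then $\partial_{\mathbf 1}N=1-p_d\,\partial_{\mathbf 1}M_d$ and $\partial_{\mathbf 1}M_d\le r_o+\nu$. If $I=0$, it follows that
$$\partial_{\mathbf 1}F\ge1-r_o-\nu+\tfrac12(r_o-H\nu)\ge\tfrac14.$$
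Suppose $I=1$. If $|y_d|>\eta_d$, then $M_d$ vanishes near $y$. Otherwise the last argument of $S$ is at most $3$, and so $p_d=0$. In both cases $\partial_{\mathbf 1}N=1$, whence $\partial_{\mathbf 1}F\ge1-\frac12(1+H\nu)\ge\frac14$.

(iii) The functions $\chi,\zeta,B$ and $\beta(\cdot/\eta_v)$ are locally constant outside $[-5,5]$. Thus $\partial_w\Phi_o=\partial_wM_d=0$ when $|y_w|>5$. By (14),
$$|\langle\nabla\Phi_o,y\rangle|\le CH^2,\qquad|\langle\nabla M_d,y\rangle|\le C.$$
The assertion now follows from
$$N-\langle\nabla N,y\rangle=\tfrac12(1-\|p\|^2)+p_d\big(2-M_d+\langle\nabla M_d,y\rangle\big).$$

(iv) For a unit vector $h$, the vector $\xi=Uh$ satisfies $\|\xi\|\le1$ and $|\xi_w|\le q_w^{-1/2}$. Lemma 4.2 gives the stated bounds for $\Phi_o(Ux)$. The argument of $S$ in $N(Ux)$ is $C$-Lipschitz in $x$ and has a $C\lambda^{-2}$-Lipschitz Jacobian. Since $\nabla S$ is bounded by one and is $1$-Lipschitz, the bounds also hold for $N(Ux)$. ∎

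### 4.3 Deterministic methods

**Theorem 4.1.** Let $k\ge2$, $n\ge4k$ and $\kappa,L,R>0$. For every deterministic method making $k$ queries to the gradient oracle, there are

- a convex $\sqrt{\kappa L}$-Lipschitz function $c$ on $\mathbb R^n$, with a minimizer $x^*$ of norm at most $R$, and
- a gradient consistent $(\kappa,L)$-smoothing function of $c$ that is star-consistent at $x^*$,

for which the output $\hat x$ satisfies
$$c(\hat x)-c(x^*)\ge\frac{\sqrt{\kappa L}\,R}{C\sqrt k\,\ln^4k}.$$

*Proof.* Let $d=2^H$ be the least power of two greater than $k$. By adding unused queries, we may suppose that the method makes $d-1$ queries $(x^t,\mu_t)$. Denote its output by $x^d$. Fix $\epsilon>0$. We will choose $U$ and $F$ as in Proposition 4.1 and use
$$c(x)=\max\{\max(Ux),-\epsilon\},\qquad\tilde c(x,\mu)=-\epsilon+\mu\,\psi\big(F(Ux/\mu)+\epsilon/\mu\big).\tag{17}$$

*Construction.* After receiving $x^t$, choose a unit vector $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and to $x^1,\dots,x^t$. Do the same for $t=d$. This is possible since $n\ge2d$. The point $y^t=Ux^t/\mu_t$ is already known at time $t$, and it satisfies (8).

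However the construction continues, $F(y^t)\ge1$. Hence $\psi'=1$ at this query, and
$$\nabla\tilde c(x^t,\mu_t)=U^\top\nabla F(y^t),\qquad c(x^t)=\mu_t\max y^t.$$
By Lemma 4.1, these answers are determined by $y^1,\dots,y^t$ and $u_1,\dots,u_t$. We can therefore return them at time $t$, and they agree with the final instance.

The point $x^*=-4\epsilon\sum_v\sqrt{q_v}\,u_v$ satisfies $Ux^*=-4\epsilon\mathbf 1$, so it minimizes $c$. By (7) and $\langle u_d,x^d\rangle=0$,
$$\|x^*\|=4\epsilon\sqrt{(H/2+1)d},\qquad c(x^d)-c(x^*)\ge\epsilon.\tag{18}$$

*Smoothing constants.* Write $y=Ux/\mu$ and $s=F(y)+\epsilon/\mu$. Proposition 4.1(i) shows that $\tilde c\to c$ as $\mu\downarrow0$. Also,
$$\frac{\partial\tilde c}{\partial\mu}=\psi(s)-s\psi'(s)+\psi'(s)\big(F(y)-\langle\nabla F(y),y\rangle\big),$$
which is bounded by $K+1$ in absolute value. By Proposition 4.1(iv), $\nabla\tilde c(\cdot,\mu)$ is $CH^5/\mu$-Lipschitz. The function $c$ is $1$-Lipschitz.

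*Star-consistency.* Parts (i)–(iii) of Proposition 4.1 and (3) give
$$\begin{aligned}
\langle\nabla\tilde c(x,\mu),x-x^*\rangle
&=\mu\psi'(s)\Big(\langle\nabla F(y),y\rangle+\frac{4\epsilon}\mu\,\partial_{\mathbf 1}F(y)\Big)\\
&\ge\mu\psi'(s)(s-K)\\
&\ge\mu(s_+-K-1)\ \ge\ c(x)-c(x^*)-(K+5)\mu .
\end{aligned}$$

*Gradient consistency.* Let $\mu_*=\min_t\mu_t$ and $\omega(\mu)=\min\{1,(2\mu/\mu_*-1)_+\}$. Replace $\tilde c$ by $\omega\tilde c+(1-\omega)c_\mu$, where $c_\mu$ is the Moreau envelope of $c$. No answer changes. Star-consistency and the Lipschitz bound for the gradient are preserved. The Lipschitz constant in $\mu$ remains at most $CK$, since $\mu|\omega'|\le2$ and $|\tilde c-c_\mu|\le C\mu$. The new function equals $c_\mu$ for small $\mu$, so it is gradient consistent.

The instance thus has constants $\kappa_0=CH^2$ and $L_0=CH^5$, independent of the method. By (18), its error divided by $\sqrt{\kappa_0L_0}\|x^*\|$ is at least $1/(CH^4\sqrt d)$. Apply Remark 2.1. ∎

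**Remark 4.1.** If the initial step parameter of SAPG is at most $1/L$, its backtracking test always succeeds. Theorem 4.1 then applies to SAPG, with any deterministic schedule of smoothing and extrapolation parameters. The hard instance meets every condition of [3, Definition 2.1] except convexity of $\tilde c(\cdot,\mu)$.

A differentiable function $h$ is *star-convex about a minimizer $\bar x$* if $\langle\nabla h(x),x-\bar x\rangle\ge h(x)-h(\bar x)$ for every $x$.

**Corollary 4.1.** Let $k\ge2$, $n\ge4k$ and $\Lambda,R>0$. For every deterministic method that queries $k$ gradients and no function values, there is a function $h$ on $\mathbb R^n$ with a $\Lambda$-Lipschitz gradient, star-convex about a minimizer $\bar x$ with $\|\bar x\|\le R$, such that
$$h(\hat x)-h(\bar x)\ge\frac{\Lambda R^2}{Ck\ln^8k}.$$

*Proof.* Run the preceding construction with every $\mu_t=1$ and with $\epsilon=K+1$. Take $h(x)=\psi(F(Ux)+\epsilon)$ and $\bar x=2x^*$. Proposition 4.1(i) gives $h(\bar x)=0=\min h$ and $h(\hat x)\ge\epsilon$. With $s=F(Ux)+\epsilon$,
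$$\langle\nabla h(x),x-\bar x\rangle\ge\psi'(s)\big(F(Ux)-K+2\epsilon\big)=\psi'(s)(s+1)\ge\psi(s).$$
The last step uses convexity of $\psi$ and $\psi(-1)=0$. The gradient of $h$ is $CH^5$-Lipschitz, and $\|\bar x\|^2\le C\epsilon^2Hd$. The error divided by the product of these two bounds is at least $1/(CH^8d)$. Rescaling $h$ and $x$ finishes the proof. ∎

On this class, gradient descent has error at most $\Lambda R^2/(2k)$, by the argument of Remark 3.1. Function values [11] or randomness [17] give the order $\Lambda R^2/k^2$, up to logarithms.

### 4.4 Randomized methods

We next show that the rate $1/k$ is optimal. We also show that Theorem 3.1 needs both condition (2) and the fact that the queried vector field is a gradient.

**Theorem 4.2.** Let $k\ge1$ and $\kappa,L,R>0$, and let $n$ be sufficiently large in terms of $k$. Consider convex $\sqrt{\kappa L}$-Lipschitz functions $c$ on $\mathbb R^n$ having a minimizer of norm at most $R$. Every randomized method making $k$ queries has worst-case expected error at least

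(i) $\sqrt{\kappa L}R/(Ck)$, given the full oracle of a convex $(\kappa,L)$-smoothing function;

(ii) $\sqrt{\kappa L}R/(C\sqrt k)$, given the full oracle of a gradient consistent $(\kappa,L)$-smoothing function;

(iii) $\sqrt{\kappa L}R/(C\sqrt k)$, given $c(x)$ and a field $G(x,\mu)\in\partial^{2\kappa\mu}c(x)$ that satisfies
$$\langle G(x,\mu)-G(x',\mu),x-x'\rangle\ge\frac\mu L\|G(x,\mu)-G(x',\mu)\|^2\qquad\text{for all }x,x',\mu.\tag{19}$$

*Proof.* Put $d=k+1$, $\epsilon=d^{-1/2}$ and $\delta=\epsilon/(4d)$. Let $u_1,\dots,u_d$ be a uniformly random orthonormal system. Define
$$\ell_0(x)=2(\|x\|-1)_+-\epsilon,\qquad\ell_i(x)=\langle u_i,x\rangle-i\delta,\qquad c=\max_{0\le i\le d}\ell_i .$$
The function $c$ is $2$-Lipschitz. Its minimum $-\epsilon$ is attained at the unit vector $-\epsilon\sum_iu_i$. Let $\tilde\ell_0$ be the Moreau envelope of $\ell_0$ plus $5\mu$, so that $\ell_0+3\mu\le\tilde\ell_0\le\ell_0+5\mu$.

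Call $x$ *$t$-regular* if either $\|x\|\ge3$, or $|\langle u_i,x\rangle|\le\delta/4$ for all $i\ge t$. In the first case, $\ell_0\ge\ell_i$ for every $i$. In the second, $\ell_t\ge\ell_i+\delta/2$ for $i>t$. In each part we construct an oracle whose answer at a $t$-regular point is a fixed function of $x,\mu,u_1,\dots,u_t$. The value $c(x)$ already has this property.

This property forces an expected error of at least $\epsilon/4$. Indeed, run the method using that fixed function at query $t$, and call its output $x^d$. Then $x^t$ depends only on the random seed and on $u_1,\dots,u_{t-1}$. Given these, each $u_i$ with $i\ge t$ is uniform on the unit sphere of a space of dimension at least $n-d$. By Chebyshev's inequality, some $x^t$ fails to be $t$-regular with probability at most $144d^2/(\delta^2(n-d))$. This is at most $\frac12$ for large $n$. On the complementary event, the run agrees with the true run and $c(x^d)\ge-\epsilon/2$. Averaging yields a fixed instance with expected error at least $\epsilon/4$.

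By Remark 2.1, it remains to construct the oracles, with $\kappa L\le Cd$ in (i) and $\kappa L\le C$ in (ii) and (iii).

(i) Take $\tilde c=\mu S(z/\mu)$, where $z_0=\tilde\ell_0$ and $z_i=\ell_i-i\mu$. By (4) and the chain rule, this is a convex $(d+6,6)$-smoothing function. At a $t$-regular point, $z_i\le\max z-\mu$ for $i>t$. These coordinates can therefore be deleted.

(ii) Choose a smooth compactly supported function $\pi$ with $|\pi|\le2$ and $\pi(s)=s$ on $[-1,1]$. Put $\omega=\min\{1,(4\mu/\delta-1)_+\}$. Take $\tilde c=\mu S(z/\mu)$, where
$$z_0=\tilde\ell_0,\qquad z_i=\ell_i-\omega\mu\,\pi(\langle u_i,x\rangle/\mu).$$
Each $z_i$ is $C$-Lipschitz in $\mu$ and has a $C/\mu$-Lipschitz gradient. The Jacobian of $z$ is bounded by $C$, by orthonormality. Hence $\tilde c$ is a $(C,C)$-smoothing function. It is convex for $\mu\le\delta/4$, and so it is gradient consistent.

If $\|x\|\ge3$, only $z_0$ matters. At any other $t$-regular point, $z_i=(1-\omega)\langle u_i,x\rangle-i\delta$ for $i\ge t$. If $\mu\le\delta/2$, the coordinates $i>t$ can be deleted. If $\mu\ge\delta/2$, they equal the constants $-i\delta$ near $x$.

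(iii) For $z\in\mathbb R^{d+1}$, put $m_i=\max_{j\le i}z_j$ and $m_{-1}=-\infty$, and define
$$w_i(z)=(m_i-m_d+1)_+-(m_{i-1}-m_d+1)_+ .$$
This is a continuous piecewise affine map into the simplex. The weight $w_i$ is positive only if $z_i$ exceeds both $\max z-1$ and all preceding entries.

On a full-dimensional piece with support $i_1<\dots<i_r$, we have $w_{i_j}=z_{i_j}-z_{i_{j-1}}$ for $j>1$, and $w_{i_1}=1+z_{i_1}-z_{i_r}$. Thus the Jacobian $J$ is the identity minus a cyclic permutation on the support, and is zero elsewhere. In particular,
$$\langle J\xi,\xi\rangle=\tfrac12\|J\xi\|^2.\tag{20}$$

Let $\ell=(\tilde\ell_0,\ell_1,\dots,\ell_d)$. Its Jacobian $D$ satisfies $\|D\|^2\le5$. Set $G=D^\top w(\ell/\mu)$. With $w$ evaluated at $\ell(x)/\mu$, convexity gives
$$c(x')+5\mu\ge\langle w,\ell(x')\rangle\ge c(x)-\mu+\langle G(x,\mu),x'-x\rangle .$$
Hence $G(x,\mu)\in\partial^{6\mu}c(x)$.

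Along a segment with direction $h$, the field $G$ is Lipschitz. Its derivative is almost everywhere $v_1+v_2$, where $v_1=D^\top JDh/\mu$ for one of the matrices $J$ above, and $v_2=w_0\,\partial_h\nabla\tilde\ell_0$. By (20), $\langle v_1,h\rangle\ge\mu\|v_1\|^2/10$. The gradient of a Moreau envelope is $\mu$-cocoercive, so $\langle v_2,h\rangle\ge\mu\|v_2\|^2$. Consequently,
$$\langle v_1+v_2,h\rangle\ge\frac\mu{11}\|v_1+v_2\|^2.$$
Integration and Jensen's inequality give (19) with $L=11$.

At a $t$-regular point, $m_d=m_t$ and $w_i=0$ for $i>t$. Thus $G$ depends only on $x,\mu,u_1,\dots,u_t$. ∎

Part (iii) complements the theory of inexact oracles [7], in which the oracle may be discontinuous. Acceleration fails here even for a monotone Lipschitz field that is available at every smoothing scale.

## 5 Conclusions

For star-consistent smoothing functions, the optimal dimension-free rate is $1/k$ with randomization, and it is $1/k$ up to a logarithm with values of the smoothing function. With neither resource, it is $1/\sqrt k$ up to logarithms, even when the objective is convex. Convexity of the smoothing function is thus what allows a method such as SAPG to accelerate deterministically from gradients alone. For smooth star-convex functions, the corresponding separation is between $1/k^2$ and $1/k$.

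We have not determined the exact logarithmic factors, and we make no claim about convergence of the iterates. It also remains open whether Theorem 4.1 holds when (2) is strengthened to $\nabla\tilde c(x,\mu)\in\partial^{2\kappa\mu}c(x)$.
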